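# A short proof of stable current sharing and voltage balancing in DC microgrids

Claude

*Autonomous unpublished manuscript*

**Technical Report, January 2027**

**Abstract.** In this paper, we give a short proof of the stability theorems of Tucci, Meng, Guerrero and Ferrari-Trecate for consensus-based secondary control of DC microGrids (mGs). The hypotheses are theirs: the electrical and communication graphs are connected, primary loops are unit gains or identical first-order systems, and either the currents are unscaled or the closed-loop product of Laplacians is symmetric. The only nontrivial step, positivity of this product, is settled by minimizing one quadratic form and taking one scalar product. We also obtain the exact convergence rates. They are the ones originally stated, except when the slowest first-order mode is critically damped. In that case every smaller rate holds, but the stated one is not attained.

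## 1 Introduction

In a DC mG, Distributed Generation Units (DGUs) should supply the load in prescribed proportions while their average voltage stays at a nominal value. Tucci, Meng, Guerrero and Ferrari-Trecate [1] meet both goals with a consensus layer placed above primary voltage regulators. The closed loop is governed by $\mathbb Q=\mathbb LD\mathbb M$, where $\mathbb L$ and $\mathbb M$ are graph Laplacians and $D$ is a positive diagonal matrix. Their main results, Theorems 1 and 2 of [1], give exponential stability with an explicit rate when $D=I$ or $\mathbb Q$ is symmetric.

The proof in [1] first determines the range and kernel of $\mathbb Q$ by a projection argument (Propositions 2 and 3). It then locates the eigenvalues using the Hong–Horn theorem on products of semidefinite matrices [2], a square root of $D$, and Sylvester's law of inertia. Finally, it transfers this information to the dynamics through invariant subspaces (Lemma 1, Propositions 9 and 10).

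This route can be shortened by restricting the three factors to zero-average vectors and quoting a theorem of Wigner [3], also proved by Ballantine [4]: a symmetric product of three positive definite matrices is positive definite. That theorem, however, is exactly the nontrivial step. The proofs of it that we know either combine square roots with the law of inertia, or deform one factor and follow the eigenvalues by continuity.

Later Lyapunov-based analyses, such as [5], concern different controllers. Lemma 3 of [6] asserts a spectral result that would make both conditions on $\mathbb Q$ unnecessary for stability. It disagrees with the numerical example in [1, Appendix C], and we do not use it.

**Paper contributions.** We derive both theorems from a single statement, Proposition 2, which provides a basis of eigenvectors of $\mathbb Q$. Its proof works directly with the singular Laplacians and uses only the spectral theorem and the vanishing of a gradient at a minimum. It needs no rank computation, square root, inertia argument, continuity of eigenvalues, or theorem on matrix products. In this basis the two models split into blocks of size one and two. The blocks also show that the rate in [1, Theorem 2] needs a correction at critical damping.

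The ingredients are classical. The symmetric case of Proposition 2 is a semidefinite form of Wigner's theorem, and the minimization is Rayleigh's principle. Testing an eigenvector equation against $\mathbb Mu$ is the textbook way to show that a product of *two* positive definite matrices has positive eigenvalues [7, Section 6.5]. Modal decoupling is standard for networks [8], and the characteristic polynomial of our blocks appears in [1, Appendix B]. Our contribution is the short argument obtained by combining them.

**Paper organization.** Section 2 recalls the control scheme. Section 3 proves Proposition 2 and states the stability theorems, which are proved in Appendices A and B. Appendix C gives a critically damped example.

**Notation and basic definitions.** Let $N\ge2$, let $\mathbf 1\in\mathbb R^N$ be the vector of ones, and set $\langle x\rangle=\mathbf 1^Tx/N$. As in [1], $H^1=\{x:\langle x\rangle=0\}$. The orthogonal projection on a subspace $\mathcal V$ is $P_{\mathcal V}$. The Laplacian of an undirected graph with weights $w_{ij}>0$ is the symmetric matrix $A$ such that
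$$x^TAx=\sum_{\text{edges }\{i,j\}}w_{ij}(x_i-x_j)^2 .$$
The next facts are immediate from this formula.

**Proposition 1.** *The Laplacian of a connected graph has kernel $\mathbb R\mathbf 1$, maps $\mathbb R^N$ into $H^1$, and is positive definite on $H^1$.*

## 2 Consensus-based secondary control

### 2.1 Control objectives

Consider $N$ DGUs with voltages $V$, output currents $I_t$ and load currents $I_L$. Let $\mathbb M$ be the Laplacian of the electrical graph, weighted by the line conductances. The network model of [1] is
$$I_t=I_L+\mathbb MV. \tag{1}$$
Let $D=\operatorname{diag}(d_1,\dots,d_N)$, with $d_i>0$, collect the reciprocals of the current scaling factors.

**Assumption 1.** All DGUs have the same constant voltage reference $V_{ref}$.

**Definition 1.** A steady state achieves *current sharing* if $DI_t\in\mathbb R\mathbf 1$, and *voltage balancing* if $\langle V\rangle=V_{ref}$.

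### 2.2 Consensus dynamics

The secondary layer adds to the references a correction $\Delta V$ generated by
$$\dot{\Delta V}=-\mathbb LDI_t, \tag{2}$$
where $\mathbb L$ is the Laplacian of the communication graph, including the integral gain. The following assumption holds throughout.

**Assumption 2.** Both graphs are undirected and connected, with positive weights.

## 3 Analysis of the closed-loop microgrid

### 3.1 Unit-gain primary loops

With ideal primary loops, $V=V_{ref}\mathbf 1+\Delta V$. By (1) and (2), the input-free dynamics is
$$\dot{\Delta V}=-\mathbb Q\,\Delta V,\qquad \mathbb Q=\mathbb LD\mathbb M. \tag{3}$$

### 3.2 Eigenvectors of the matrix $\mathbb Q$

We use the two alternative hypotheses of [1]. The second is stated there with the extra requirement $D\ne I$, which plays no role.

**Assumption 3.** $D=I$.

**Assumption 4.** $\mathbb LD\mathbb M=\mathbb MD\mathbb L$, that is, $\mathbb Q=\mathbb Q^T$.

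**Proposition 2.** *Under Assumption 2 and either Assumption 3 or 4, $H^1$ has a basis $u_1,\dots,u_{N-1}$ such that $\mathbb Qu_i=\gamma_iu_i$ and $0<\gamma_1\le\dots\le\gamma_{N-1}$.*

*Proof.* The matrix $\mathbb Q$ maps $H^1$ into itself. By the spectral theorem, it suffices to find an inner product on $H^1$ for which $\mathbb Q$ is self-adjoint and positive definite. Note that if $0\neq x\in H^1$, then $0\ne\mathbb Mx\in H^1$.

If $D=I$, take the inner product $x^T\mathbb My$. Indeed, $x^T\mathbb M\mathbb Qy=(\mathbb Mx)^T\mathbb L(\mathbb My)$ is symmetric in $x,y$ and positive for $x=y\ne0$.

If $\mathbb Q=\mathbb Q^T$, take the Euclidean inner product. Let $\lambda$ be the minimum of $x^T\mathbb Qx$ on the ellipsoid $\{x\in H^1:x^T\mathbb Lx=1\}$, attained at $u$. The form $x^T(\mathbb Q-\lambda\mathbb L)x$ is nonnegative on $H^1$ and vanishes at $u$. Hence its gradient at $u$,
$$2(\mathbb Q-\lambda\mathbb L)u=2\,\mathbb L(D\mathbb Mu-\lambda u),$$
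is orthogonal to $H^1$. It also lies in $H^1$, so it is zero. Thus $D\mathbb Mu-\lambda u$ is a multiple of $\mathbf 1$, and its scalar product with $\mathbb Mu$ vanishes:
$$\lambda\,u^T\mathbb Mu=(\mathbb Mu)^TD(\mathbb Mu)>0. \tag{4}$$
Therefore $\lambda>0$, and $x^T\mathbb Qx\ge\lambda\,x^T\mathbb Lx>0$ for all nonzero $x\in H^1$. ∎

Since $\mathbb Q\mathbf 1=0$, we complete this basis to an eigenbasis of $\mathbb R^N$ by setting $u_0=\mathbf 1$ and $\gamma_0=0$. In particular, $\gamma_1$ is the smallest positive eigenvalue of $\mathbb Q$.

#### 3.2.1 Stability analysis

**Definition 2** ([1]). The origin of $\dot x=\mathcal Ax$ is *Globally Exponentially Stable (GES) on $\mathcal V$ with rate $\eta>0$* if there is $\kappa>0$ such that, for all solutions and all $t\ge0$,
$$\|P_{\mathcal V}x(t)\|\le\kappa e^{-\eta t}\|P_{\mathcal V}x(0)\|.$$

**Theorem 1.** *Under Assumption 2 and either Assumption 3 or 4, the origin of (3) is GES on $H^1$ with rate $\gamma_1$, and with no larger rate.*

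*Proof.* See Appendix A. ∎

### 3.3 First-order primary loops

Now let $\dot V=\omega_c(V_{ref}\mathbf 1+\Delta V-V)$, with a common bandwidth $\omega_c>0$. The input-free dynamics becomes
$$\begin{bmatrix}\dot{\Delta V}\\ \dot V\end{bmatrix}=\mathcal Q\begin{bmatrix}\Delta V\\ V\end{bmatrix},\qquad \mathcal Q=\begin{bmatrix}0&-\mathbb Q\\ \omega_cI&-\omega_cI\end{bmatrix}. \tag{5}$$

#### 3.3.1 Stability analysis

**Theorem 2.** *Under Assumption 2 and either Assumption 3 or 4, set*
$$\eta=\frac{\omega_c}{2}-\operatorname{Re}\sqrt{\frac{\omega_c^2}{4}-\omega_c\gamma_1}\ \in\ \Big(0,\frac{\omega_c}2\Big].$$

*(i) Zero is a simple eigenvalue of $\mathcal Q$, and the largest real part of the other eigenvalues is $-\eta$.*

*(ii) The origin of (5) is GES on $H^1\times H^1$ with every rate in $(0,\eta)$, and with no rate above $\eta$. It is GES with rate $\eta$ if and only if $\omega_c\ne4\gamma_1$.*

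*Proof.* See Appendix B. ∎

**Remark 1.** Theorem 2 of [1] gives the rate as the largest real part in (i), up to sign, without exception. If "rate" means the supremum of the admissible rates, that statement is contained in (ii). If it is read literally as in Definition 2, then (ii) proves it for $\omega_c\ne4\gamma_1$ and shows that it is false for $\omega_c=4\gamma_1$.

### 3.4 Analysis of equilibria

We finally restore the inputs and recover the control objectives.

**Proposition 3.** *Let Assumptions 1, 2 and either 3 or 4 hold, let $I_L$ be constant, and let $\langle\Delta V(0)\rangle=0$. With either model of the primary loops, the mG converges exponentially to an equilibrium achieving current sharing and voltage balancing.*

*Proof.* By Proposition 2, there is $z\in H^1$ with $\mathbb Qz=-\mathbb LDI_L$. Set $\Delta V^*=z$ and $V^*=V_{ref}\mathbf 1+z$. Then $\langle V^*\rangle=V_{ref}$ and, by (1), $\mathbb LDI_t^*=0$. Hence this is an equilibrium of both models, and it meets both objectives.

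Deviations from it obey (3) or (5), so their projections on $H^1$ decay exponentially by Theorems 1 and 2. By (2), $\langle\Delta V\rangle$ remains zero. Consequently, $\langle V-V^*\rangle$ is zero in the first model and decays like $e^{-\omega_ct}$ in the second. ∎

## 4 Conclusions

Under the hypotheses of [1], both stability theorems follow from one eigenbasis of $\mathbb LD\mathbb M$. For $D=I$, the basis comes from a change of inner product. For symmetric $\mathbb LD\mathbb M$, positivity of the eigenvalues reduces to identity (4). The basis also gives the exact convergence rates, including at critical damping.

## Appendix A. Proof of Theorem 1

Write $\Delta V=\sum_{i=0}^{N-1}a_iu_i$. Projection on $H^1$ deletes the term $i=0$, and $\max_{i\ge1}|a_i|$ is a norm on $H^1$, equivalent to the Euclidean one. Equation (3) reads $\dot a_i=-\gamma_ia_i$, so $|a_i(t)|\le e^{-\gamma_1t}|a_i(0)|$ for $i\ge1$. This is GES with rate $\gamma_1$. The solution $e^{-\gamma_1t}u_1$ excludes larger rates. ∎

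## Appendix B. Proof of Theorem 2

Write also $V=\sum_{i=0}^{N-1}b_iu_i$. System (5) splits into the blocks
$$\begin{bmatrix}\dot a_i\\ \dot b_i\end{bmatrix}=A_i\begin{bmatrix}a_i\\ b_i\end{bmatrix},\qquad A_i=\begin{bmatrix}0&-\gamma_i\\ \omega_c&-\omega_c\end{bmatrix},$$
whose eigenvalues are
$$s_i^\pm=-\frac{\omega_c}2\pm\sqrt{\frac{\omega_c^2}4-\omega_c\gamma_i}.$$
The block $A_0$ has eigenvalues $0$ and $-\omega_c<-\eta$. For $i\ge1$, the inequality $\gamma_i\ge\gamma_1>0$ gives $\operatorname{Re}s_i^\pm\le\operatorname{Re}s_1^+=-\eta<0$. This proves (i).

As in Appendix A, a rate holds on $H^1\times H^1$ exactly when it holds for every block with $i\ge1$. The eigenvalue $s_1^+$ excludes rates above $\eta$.

If $\omega_c\ne4\gamma_i$, then $A_i$ has distinct eigenvalues, so it decays with rate $\eta$. If $\omega_c=4\gamma_i$, then $B_i=A_i+\frac{\omega_c}2I$ is nonzero with $B_i^2=0$, and
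$$e^{A_it}=e^{-\omega_ct/2}(I+tB_i).$$
Such a block decays with precisely the rates below $\omega_c/2$. These include all of $(0,\eta)$. They include $\eta$ itself exactly when $\eta<\omega_c/2$, that is, when $\gamma_1<\omega_c/4=\gamma_i$. So the rate $\eta$ fails if and only if $\omega_c=4\gamma_1$, which proves (ii). ∎

## Appendix C. On the critically damped case

The exception in Theorem 2 already occurs with two DGUs. Take
$$\mathbb L=\mathbb M=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad D=I,\qquad \omega_c=16,\qquad u=\begin{bmatrix}1\\-1\end{bmatrix}.$$
Then $\mathbb Qu=4u$, and $\mathcal Q$ has eigenvalues $0,-8,-8,-16$. The functions
$$\Delta V(t)=(1+8t)e^{-8t}u,\qquad V(t)=16\,t\,e^{-8t}u$$
solve (5) and stay in $H^1$, but they are not bounded by any multiple of $e^{-8t}$.
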